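\documentclass{article}

\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{url, hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\topics}{\mathcal{T}}
\newcommand{\prior}{\mathcal{D}}
\newcommand{\pmat}{\mathbf{P}}
\newcommand{\acc}{\operatorname{Acc}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Optimal Re-identification Attack\\ on the Topics API}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Interest-based advertising shows each website a random sample of a user's interests, and two websites can compare samples to link the user's identities. For the Topics API, with a prior that is independent across users and weeks, Carey et al.\ identified the best linking strategy as an asymmetric weighted Hamming attack. In this work we prove their theorem from the definitions in one short computation. The proof uses no lemmas and no posterior over representation matrices, and one formula covers both matching and non-matching weeks. It also corrects one symbol in the original statement. The weight of a non-matching week must be conditioned on a topic having been \emph{observed}, as in the original derivation, and not on its being a \emph{true interest}, as printed. The two agree when the API adds no noise. At every noise rate strictly between $0$ and $1$, we show that the printed version, read literally, is false.
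\end{abstract}

\section{Introduction}

Personalized services need some description of the user, and any such description may help to recognize that user elsewhere. The Topics API was designed to limit this risk. Each week the browser records five top interests, and each website receives just one of them, chosen at random and occasionally replaced by noise. Two colluding websites can nevertheless compare the sequences of topics they have collected.

Carey et al.~\cite{carey} developed a framework for measuring how well such a comparison can work. Their main theorem \cite[Theorem~1]{carey} describes the optimal attacker: it assigns a weight to every week, according to the two topics seen, and names the user with the least total weight. In this work we ask how little is needed to prove this.

\paragraph{Proving optimality}
The original proof has two layers. The first encodes prediction rules as matrices, expresses accuracy as a trace, bounds the trace by a matrix norm, and passes to the posterior mean of a random representation matrix (Lemma~1, Corollary~1 and Lemma~2 of~\cite{carey}). The second, in their Appendix~A, factors that posterior mean and evaluates matching and non-matching weeks separately.

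We instead write down the probability of everything the attacker sees. It is a product with one factor for each user and week, and after normalization only the factors of the candidate user remain. What is left is, up to a constant, the exponential of minus the Hamming-type distance.

\paragraph{The statement}
The theorem in~\cite{carey} contains the symbol $\Pr(o^s\in S_i^s\mid W_i^s\in S_i^s)$, which their proof introduces as a way of rewriting $\Pr(o^s\in S_i^s\mid W_i^s)$. With that meaning, their theorem is the one we prove, with no added hypothesis. Taken at face value, the symbol denotes a different number and the statement is false, so a correction cannot be avoided.

\subsection{Main contributions}
\begin{itemize}
\item We give a self-contained proof, a few lines long, that the asymmetric weighted Hamming attack is optimal among all attacks, including randomized ones (Theorem~\ref{thm:main}). The same computation gives all optimal attacks, their accuracy, and a closed form for every weight.
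\item We show that the printed formula holds literally when there is no noise (Corollary~\ref{cor:noiseless}), and that it fails for a two-user example at every noise rate in $(0,1)$ (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Related Work}

Our argument uses classical ideas from statistical decision theory. We review the closest sources; the proof relies on none of their results.

\paragraph{Re-identification in the Topics API}
The model, the attack and the claim of optimality are due to Carey et al.~\cite{carey}, whose arXiv numbering we follow. We know of no other proof of their theorem, and of no earlier correction. Jha et al.~\cite{jha} and Beugin and McDaniel~\cite{beugin} study attacks that accumulate topics over time and filter out noise. Dick et al.~\cite{dick} repeat the re-identification experiment of~\cite{carey} on synthetic data.

\paragraph{Record linkage and database alignment}
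Scoring a pair of records by a sum of log-likelihood weights is the basis of the theory of Fellegi and Sunter~\cite{fellegi}. Copas and Hilton~\cite{copas} obtain such weights by treating two records as independent noisy copies of a hidden value and averaging over that value. We do the same, with the top set as the hidden value. Cullina, Mittal and Kiyavash~\cite[Section~III]{cullina} derive the most probable alignment of two databases from a product formula for their joint law. Our first step is the analogue for a single target.

\paragraph{Information theoretic notions of privacy}
That the best single guess is a most probable one is the standard maximum a posteriori principle. Its success probability is the notion of vulnerability used in quantitative information flow~\cite{smith}, a framework that Alvim et al.~\cite{alvim} apply to the Topics API. Both the original proof and ours rest on this principle.

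\section{Model}\label{sec:model}

We use the partial-information, random-user model of \cite[Sections~3 and~7]{carey}. There are $n$ users, $r$ weeks, a set $\topics$ of $N\ge5$ topics, and a noise rate $p\in[0,1]$. Let
\[
\qout=\frac pN,\qquad \Delta=\frac{1-p}{5},\qquad \qin=\qout+\Delta .
\]

\paragraph{Representations}
In week $s$, user $i$ has a hidden \emph{top set} $S_i^s\subseteq\topics$ of five topics. The $nr$ top sets are independent, and $S_i^s$ has an arbitrary law $\prior_s$ that may change from week to week. We write
\[
p_s[a]=\Pr(a\in S_i^s),\qquad p_s[a,b]=\Pr(a\in S_i^s\text{ and }b\in S_i^s),
\]
so that $p_s[a,a]=p_s[a]$. A call to the API returns a uniform element of $\topics$ with probability $p$, and a uniform element of the top set $S$ otherwise. It therefore returns the topic $a$ with probability
\begin{equation}\label{eq:f}
f_S(a)=\qout+\Delta\,\ind\{a\in S\}.
\end{equation}

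\paragraph{Attack Model}
Website~1 makes one call for every user and week, and obtains a table $W=(W_i^s)$. A target $I$ is drawn uniformly from $[n]$, independently of the top sets. Website~2 makes one call per week for the target, and obtains $O=(O^1,\dots,O^r)$. Given $I$ and the top sets, all calls are independent. The attacker knows the laws $\prior_s$, sees $W=w$, and chooses a prediction rule $\varphi:\topics^r\to[n]$, possibly using independent coins.

\paragraph{Success Metrics}
For a table $w$ of positive probability, the accuracy of the rule is
\[
\acc(\varphi\mid w)=\Pr(\varphi(O)=I\mid W=w).
\]
This is the quantity written $\E[\acc_{\mathrm R}(\varphi)\mid W]$ in~\cite{carey}. Maximizing it at every $w$ is equivalent to maximizing the overall success probability. We use the conventions $\log0=-\infty$ and $e^{-\infty}=0$.

\section{Optimal Random-user Accuracy}\label{sec:main}

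In this section we state and prove the main theorem. The plain Hamming attack counts the weeks in which $w_i^s\ne o^s$ and picks the user with the lowest count. The optimal attack replaces the count by a sum of weights.

\begin{thm}[Asymmetric weighted Hamming attack; {\cite[Theorem~1]{carey}}, corrected]\label{thm:main}
Fix a table $w$ with $\Pr(W=w)>0$. For $i\in[n]$ and $o\in\topics^r$, let
\begin{align*}
d_i(o)={}&-\sum_{s:\,w_i^s=o^s}\log\left(\qout+\frac{\Delta\,\qin\,p_s[o^s]}{\qout+\Delta\,p_s[o^s]}\right)\\
&-\sum_{s:\,w_i^s\ne o^s}\log\Bigl(\qout+\Delta\,\Pr(o^s\in S_i^s\mid W_i^s=w_i^s)\Bigr).
\end{align*}
A rule maximizes $\acc(\varphi\mid w)$ if and only if, for every $o$, it returns a user minimizing $d_i(o)$ with probability one. The maximum accuracy is $\frac1n\sum_o\max_i e^{-d_i(o)}$.
\end{thm}

\begin{proof}
Write $\E_s$ for the average over $S\sim\prior_s$, and $f$ for $f_S$. Given the top sets and $I=i$, the probability that $W=w$ and $O=o$ is a product with one factor \eqref{eq:f} per call. Each set $S_i^s$ serves two calls, and every other set serves one. Averaging over the independent sets and dividing by $\Pr(W=w)$ gives
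\begin{equation}\label{eq:joint}
\Pr(I=i,\,O=o\mid W=w)
=\frac1n\prod_{s}\frac{\E_s[f(w_i^s)f(o^s)]\,\prod_{j\ne i}\E_s[f(w_j^s)]}{\prod_{j}\E_s[f(w_j^s)]}
=\frac1n\prod_{s}\frac{\E_s[f(w_i^s)f(o^s)]}{\E_s[f(w_i^s)]}.
\end{equation}
Put $a=w_i^s$ and $b=o^s$. By \eqref{eq:f}, the $s$-th factor of the last product is
\begin{equation}\label{eq:weight}
\qout+\Delta\,\frac{\E_s[f(a)\,\ind\{b\in S\}]}{\E_s[f(a)]}
=\qout+\Delta\,\frac{\qout\,p_s[b]+\Delta\,p_s[a,b]}{\qout+\Delta\,p_s[a]}.
\end{equation}
The left fraction is the definition of $\Pr(b\in S_i^s\mid W_i^s=a)$, and when $a=b$ the right numerator is $\qin\,p_s[b]$. So \eqref{eq:joint} equals $e^{-d_i(o)}/n$, and a deterministic rule has accuracy
\[
\acc(\varphi\mid w)=\sum_o\Pr(I=\varphi(o),\,O=o\mid W=w)=\frac1n\sum_o e^{-d_{\varphi(o)}(o)}.
\]
Each value $\varphi(o)$ affects only its own term, so the sum is largest exactly when every $\varphi(o)$ minimizes $d_i(o)$. The accuracy of a randomized rule is an average of such sums.
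\end{proof}

\subsection{Connection to the general accuracy bounds}

The proof above does not use the general bounds of \cite[Section~4]{carey}, but its last step also yields them. In that setting $\pmat$ is an arbitrary random row-stochastic matrix, $O$ is drawn from row $I$, and the attacker sees either $Z=\pmat$ or $Z=W$. Given $\pmat$, the pair $(I,O)$ is independent of $Z$. With $\overline{\pmat}=\E[\pmat\mid Z]$, it follows that $\Pr(I=i,\,O=o\mid Z)=\overline{\pmat}[i,o]/n$. A deterministic rule thus has accuracy $\frac1n\sum_o\overline{\pmat}[\varphi(o),o]$, and the best accuracy of any rule is $\frac1n\sum_o\max_i\overline{\pmat}[i,o]$. The two choices of $Z$ give their Corollary~1 and Lemma~2.

\section{Relation to the original statement}\label{sec:original}

In this section we compare Theorem~\ref{thm:main} with the formula printed in~\cite{carey}. The sums over matching weeks are identical. For a non-matching week with $a=w_i^s$ and $b=o^s$, our formula contains
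\begin{equation}\label{eq:rho}
\rho_s(a,b):=\Pr(b\in S_i^s\mid W_i^s=a)=\frac{\qout\,p_s[b]+\Delta\,p_s[a,b]}{\qout+\Delta\,p_s[a]}.
\end{equation}
This is also the quantity that arises in \cite[Appendix~A]{carey}, just before it is rewritten. The printed symbol, evaluated at the observed topic, is instead $\Pr(b\in S_i^s\mid a\in S_i^s)=p_s[a,b]/p_s[a]$. Let $\tilde d_i(o)$ be the distance obtained by using this number in the non-matching weeks.

When $p_s[a]>0$, we can rearrange \eqref{eq:rho} as
\begin{equation}\label{eq:mix}
\rho_s(a,b)=\lambda\,\Pr(b\in S_i^s\mid a\in S_i^s)+(1-\lambda)\,p_s[b],
\qquad \lambda=\frac{\Delta\,p_s[a]}{\qout+\Delta\,p_s[a]}.
\end{equation}
Here $\lambda$ is the probability that an observed topic $a$ did not come from the noise. The printed formula treats $\lambda$ as $1$.

\begin{corollary}\label{cor:noiseless}
If $p=0$, then Theorem~\ref{thm:main} holds with $\tilde d$ in place of $d$.
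\end{corollary}
\begin{proof}
Since $\qout=0$, every topic $a=w_i^s$ in a table of positive probability has $p_s[a]>0$. Hence $\lambda=1$ and $\tilde d=d$.
\end{proof}

With noise, the printed distance can wrongly prefer a mismatch to an exact match.

\begin{proposition}\label{prop:counter}
Let $0<p<1$, $N\ge7$, $n=2$ and $r=1$. There are a law $\prior_1$ and a table $w$ of positive probability at which every rule that minimizes $\tilde d$ is strictly suboptimal.
\end{proposition}
\begin{proof}
Take a set $C$ of three topics and four further topics $a,b,c,g$. Let the top set be uniform among
\begin{equation}\label{eq:prior}
C\cup\{a,b\},\qquad C\cup\{b,c\},\qquad C\cup\{c,g\}.
\end{equation}
Then $p_1[a]=p_1[a,b]=1/3$ and $p_1[b]=2/3$. Let $w_1=a$, $w_2=b$ and $o=b$. Since $\qout>0$, this table has positive probability. By \eqref{eq:rho} and $\qout,\Delta>0$,
\[
\underbrace{1-\frac{\qout}{3\qout+\Delta}}_{\rho_1(a,b)}
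\;<\;\underbrace{1-\frac{\qout}{3\qout+2\Delta}}_{\rho_1(b,b)}
\;<\;1=\Pr(b\in S_1^1\mid a\in S_1^1).
\]
The first inequality gives $d_2(b)<d_1(b)$, and the second gives $\tilde d_1(b)<\tilde d_2(b)$. A rule minimizing $\tilde d$ therefore names user~1, while by Theorem~\ref{thm:main} every optimal rule names user~2.
\end{proof}

The inequalities are strict, so they survive mixing \eqref{eq:prior} with a small amount of the uniform law on top sets. The failure is thus not caused by topics of popularity zero. One could also read the printed symbol without substituting the observed value of $W_i^s$. Appendix~\ref{app:reading} shows that this reading fails too.

\section{Discussion and limitations}\label{sec:limits}

We have derived the optimal attack from one product formula. We close with the scope of the argument and of the correction.

\paragraph{Scope of the simplification}
The attack is that of~\cite{carey}, and the decision principle is classical. What the new proof removes is the matrix formalism with its three preliminary statements, the factorization of a posterior mean, and the separate derivation of the two kinds of weight. Independence is used only under the prior, where it is a hypothesis.

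\paragraph{Theoretical limitations}
As in~\cite{carey}, the attacker knows the prior and has no side information, and top sets are independent across users and weeks. The assumption that users share the same law is not needed: if the law depends on the user, the proof is unchanged once $\E_s$ and $p_s$ carry a user index.

\paragraph{Applicability of the correction}
The correction matters most for rare topics. For $p=0.05$ and $N=350$, the coefficient $\lambda$ in \eqref{eq:mix} is below $1/2$ exactly when $p_s[a]<1/1330$. The exact weights need only the probabilities $p_s[a]$ and $p_s[a,b]$, of which Dick et al.~\cite{dick} have released differentially private, time-averaged estimates. The experiments in~\cite{carey} report the accuracy of concrete attacks, so those measurements are unaffected. We have not measured how much the exact weights would gain on real data.

\appendix

\section{The other reading of the printed symbol}\label{app:reading}

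Suppose that $\Pr(o^s\in S_i^s\mid W_i^s\in S_i^s)$ is read as conditioning on the event that the random topic $W_i^s$ lies in $S_i^s$. This event has probability $5\qin$ whatever the top set is, so it is independent of the top set, and the symbol equals $p_s[o^s]$. Let $\hat d$ be the resulting distance.

\begin{proposition}
Let $0<p<1$, $N\ge7$ and $n=r=2$. There are laws $\prior_1,\prior_2$ and a table $w$ of positive probability at which every rule that minimizes $\hat d$ is strictly suboptimal.
\end{proposition}
\begin{proof}
Use the law \eqref{eq:prior} in both weeks, and take $w_1=(a,a)$, $w_2=(b,g)$ and $o=(b,b)$. Under $\hat d$, each mismatch has weight $-\log(\qout+\frac23\Delta)$. The only match belongs to user~2, and its weight is smaller because $\rho_1(b,b)>\frac23$. So $\hat d$ selects user~2.

Now let $x=\qin/\qout>1$. Averaging over the three sets in \eqref{eq:prior}, the factors in \eqref{eq:joint} for the pairs $(a,b)$, $(b,b)$ and $(g,b)$ are $\qout$ times
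\[
\frac{x^2+x+1}{x+2},\qquad \frac{2x^2+1}{2x+1},\qquad \frac{3x}{x+2},
\]
respectively. Hence
\[
\frac{e^{-d_1(o)}-e^{-d_2(o)}}{\qout^2}
=\frac{(x^2+x+1)^2}{(x+2)^2}-\frac{3x(2x^2+1)}{(2x+1)(x+2)}
=\frac{(x-1)^2(2x^3+3x^2+1)}{(x+2)^2(2x+1)}>0 .
\]
By Theorem~\ref{thm:main}, every optimal rule selects user~1.
\end{proof}

\begin{thebibliography}{9}

\bibitem{alvim}
M.~S. Alvim, N.~Fernandes, A.~McIver, and G.~H. Nunes.
A quantitative information flow analysis of the Topics API.
In \emph{Workshop on Privacy in the Electronic Society}, 2023.

\bibitem{beugin}
Y.~Beugin and P.~McDaniel.
Interest-disclosing mechanisms for advertising are privacy-exposing (not preserving).
arXiv:2306.03825, 2023.

\bibitem{carey}
CJ~Carey, T.~Dick, A.~Epasto, A.~Javanmard, J.~Karlin, S.~Kumar, A.~Mu\~noz Medina, V.~Mirrokni, G.~H. Nunes, S.~Vassilvitskii, and P.~Zhong.
Measuring re-identification risk.
\emph{Proceedings of the ACM on Management of Data}, 1(2), 2023. arXiv:2304.07210.

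\bibitem{copas}
J.~B. Copas and F.~J. Hilton.
Record linkage: statistical models for matching computer records.
\emph{Journal of the Royal Statistical Society, Series A}, 153(3):287--320, 1990.

\bibitem{cullina}
D.~Cullina, P.~Mittal, and N.~Kiyavash.
Fundamental limits of database alignment.
arXiv:1805.03829, 2018.

\bibitem{dick}
T.~Dick, A.~Epasto, A.~Javanmard, J.~Karlin, A.~Mu\~noz Medina, V.~Mirrokni, S.~Vassilvitskii, and P.~Zhong.
Differentially private synthetic data release for Topics API outputs.
arXiv:2506.23855, 2025.

\bibitem{fellegi}
I.~P. Fellegi and A.~B. Sunter.
A theory for record linkage.
\emph{Journal of the American Statistical Association}, 64(328):1183--1210, 1969.

\bibitem{jha}
N.~Jha, M.~Trevisan, E.~Leonardi, and M.~Mellia.
On the robustness of Topics API to a re-identification attack.
\emph{Proceedings on Privacy Enhancing Technologies}, 2023(4):66--78, 2023.

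\bibitem{smith}
G.~Smith.
On the foundations of quantitative information flow.
In \emph{Foundations of Software Science and Computational Structures}, pages 288--302, 2009.

\end{thebibliography}

\end{document}
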